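# Deterministic Sublinear-Time Algorithms for Metric Min-Sum k-Clustering and their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *min-sum k-clustering*, an $n$-point metric space is to be split into $k$ clusters with the smallest sum of distances inside the clusters. Czumaj and Sohler approximated this problem within $4+\epsilon$ in sublinear, that is $o(n^2)$, time. Karthik, Lee, Rabani, Schwiegelshohn and Zhou recently reached $1+\epsilon$. Both algorithms sample and may fail. We give the first *deterministic* sublinear-time algorithms with a constant ratio. For constant $k$ and $\epsilon$ we obtain three results.

The first is a deterministic $(4+\epsilon)$-approximation in time $\widetilde O(n^{3/2})$. More generally, for every integer $L\ge2$ we obtain the ratio $2L+\epsilon$ in time $\widetilde O(n^{1+1/L})$.

The second is a deterministic $(k+12+\epsilon)$-approximation in time $n^{1+o(1)}$. For $k$-median no constant ratio is possible in this time, even when $k=1$.

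The third consists of matching lower bounds. With $o(n^2)$ distance queries, no deterministic ratio below $4$ holds for all constant $k$. With $n^{1+o(1)}$ queries, no deterministic ratio is below $k$.

## 1 Introduction

A clustering is good if the objects that it groups together are close to each other. The min-sum objective measures this directly: a partition $C_1,\dots,C_k$ of a metric space $(P,d)$ costs $\sum_i\sum_{p,q\in C_i}d(p,q)$. A metric on $n$ points has $\Theta(n^2)$ distances, so on large inputs one wants algorithms that read only a small fraction of them.

The known sublinear algorithms for this problem choose the distances to be read at random. They fail with some probability, and computing the cost of their output may itself take quadratic time. This paper asks which guarantees can be given with certainty in sublinear time.

### 1.1 Related work

The problem goes back to Sahni and Gonzalez [22]. For arbitrary $k$, Behsaz et al. [4], improving on [3], obtained the ratio $O(\log n)$ in polynomial time. For fixed $k$ and $\epsilon$, time $n^{O(k)}$ suffices for the ratio $2$ [18] and even for $1+\epsilon$ [13].

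**Randomized sublinear algorithms.** Indyk [19] gave a sublinear approximation scheme for $k=2$. Czumaj and Sohler [10] obtained the ratio $4+\epsilon$ in time $n(k\log n/\epsilon)^{O(k)}$. Karthik et al. [21] obtained $1+\epsilon$ in time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. Dallal and Krauthgamer [11] construct coresets for doubling metrics in randomized near-linear time.

**Deterministic sublinear algorithms for other problems.** With $O(n^{1+1/L})$ queries one can approximate the average distance [2] and the 1-median (see [5, 23]) within a factor $2L$. Both trade-offs are tight, by results of Eskenazis, Mendel and Naor [12] and of Chang [5], respectively. For $k$-median see [9, 17]. We know of no earlier deterministic $o(n^2)$-time algorithm with a constant ratio for min-sum $k$-clustering, for any $k\ge 2$.

### 1.2 New contributions

We remove the randomness from the sublinear $(4+\epsilon)$-approximation of [10] and show what this must cost. The table lists our bounds for constant $k$ and $\epsilon$.

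| Deterministic time | Ratio achieved | Lower bound on the ratio |
|---|---|---|
| $\widetilde O(n^{3/2})$ | $4+\epsilon$ (Corollary 15) | $4-\epsilon$ for large $k$, even in time $o(n^2)$ (Theorem 16) |
| $\widetilde O(n^{1+1/L})$ | $2L+\epsilon$, with a cost estimate (Theorem 13) | $2L$ if the cost is estimated (Corollary 19, from [12]) |
| $n^{1+o(1)}$ | $k+12+\epsilon$ (Corollary 15) | $k$ (Theorem 18) |

Thus the ratio of [21] cannot be reached deterministically in sublinear time. For $k\ge5$, the ratio of [10] cannot be reached deterministically in almost linear time.

Our number of queries is polynomial in $k/\epsilon$, but our running time has a factor $2^{\mathrm{poly}(k/\epsilon)}$. It is therefore sublinear for $k\le(\log n)^{c}$, for some constant $c>0$. This range is larger than that of [21] and smaller than that of [10]. For algorithms that need not estimate the cost, we do not determine the best ratio at intermediate exponents.

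**New concepts and techniques.** We replace the center of a cluster by a large weighted set of points, which we call a *virtual center*. Distances to a virtual center are measured only along the edges of a sparse expander. We show that such measurements bound the cost of a cluster in two ways (Lemma 11). The second bound charges the unseen part of the cost to the optimal solution, and so it does not depend on the diameter of the expander. We also use the algebraic structure of the expander to compute a short list that approximates all virtual centers (Lemmas 8 and 9).

### 1.3 Comparison with related techniques

**Choosing centers among the points.** The algorithm of [10] solves balanced $k$-median and loses a factor $2$ in passing to min-sum. Balanced 1-median is the 1-median problem, so by [5] this route cannot deterministically guarantee less than $8$ in time $o(n^2)$, nor any constant in time $n^{1+o(1)}$. We do keep three ideas from [10]: guessing the optimum and the cluster sizes, counting the points far from all centers, and solving an assignment problem with rounded capacities. Bounding a distance by a path of $L$ queried edges is the idea behind [2, 23].

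**Regularity.** Our list plays the role of a weak regularity decomposition [15]. Such decompositions can be found deterministically in quadratic time for dense graphs [14], and in randomized near-linear time on expanders [20]. We need both determinism and sparsity. We obtain them by applying the merge-and-halve method for $\epsilon$-approximations (see [8]) to walks in the expander.

## 2 Preliminaries

A distance query and an arithmetic operation take unit time. We assume $n>k$. Empty clusters are allowed, since filling them with single points never raises the cost. For $C\subseteq P$ let $\mathit{cost}(C)=\sum_{p,q\in C}d(p,q)$, summed over ordered pairs. We write $x_+=\max\{x,0\}$.

Fix an optimal partition $S_1,\dots,S_k$ into nonempty sets, of cost $\mathit{Opt}$. By averaging, each $S_i$ contains a point $c_i$ with
$$|S_i|\sum_{p\in S_i}d(p,c_i)\le \mathit{cost}(S_i).\tag{1}$$

Throughout, $L\ge2$ is a constant integer and $0<\epsilon\le1$. We write *poly* for a polynomial in $k/\epsilon$ whose degree and coefficients depend only on $L$.

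In $O(nk)$ time, farthest-first traversal [16] finds a number $\sigma>0$, a set of $k+1$ points at mutual distance at least $\sigma$, and a partition into $k$ sets of diameter at most $2\sigma$. Hence $2\sigma\le \mathit{Opt}\le2\sigma n^2$.

**Definition 1 (Scales)** *A* scale *is a pair $(\Gamma,m)$, where $\Gamma=2^{i+1}\sigma$ with $0\le i\le\lceil2\log_2n\rceil$, and $m=\lfloor(1+\epsilon)^j\rfloor\le2n$ with $j\ge0$. It is* correct *if $\mathit{Opt}\le\Gamma\le2\,\mathit{Opt}$. A set $S$* fits *it if $|S|\le m\le(1+\epsilon)|S|$.*

There are $O(\epsilon^{-1}\log^2n)$ scales. Some $\Gamma$ is correct, and every nonempty set fits some $m$. With each scale we associate a small and a large radius,
$$r=\frac{\epsilon\,\Gamma}{k m^2},\qquad R=\frac{64\cdot5^L\,\Gamma}{\epsilon m^2}.$$
Distances below $r$ will be negligible, and distances above $R$ will be easy to estimate. We also use the parameters
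$$K=\Big\lceil\frac{2\cdot5^Lk}{\epsilon}\Big\rceil,\quad M=k+8LK,\quad \nu=\frac1{16(2K+M)},\quad \eta=\frac rR\cdot\frac{\nu^{L+1}}{7k},\quad t=\Big\lceil\frac{9L^6}{\eta^L}\Big\rceil .$$
They do not depend on the scale, and $K,M,1/\nu,1/\eta,t\le\mathit{poly}$.

The following count is essentially [10, Claim 6].

**Lemma 2** *At a correct scale, for every $\rho\ge r/5^L$, at most $Km$ points are farther than $\rho$ from all of $c_1,\dots,c_k$.*

**Proof:** The clusters $S_i$ of size below $m$ have at most $km$ points in total. In any other cluster, such a point adds at least $m\rho$ to the left side of (1). So the number is at most $km+\Gamma/(m\rho)\le km+5^Lkm/\epsilon\le Km$. □

## 3 A deterministic partitioning scheme

In this section we build, for each scale, a working set in which every cluster of size about $m$ has density at least $1/\mathit{poly}$.

### 3.1 The algorithm Landmarks

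The algorithm combines the hierarchy of Guha et al. [17] with the greedy rule of Charikar et al. [7]. Make the points the leaves of a balanced tree of height $L$ and fan-in at most $w=\lceil n^{1/L}\rceil$. Each point starts as its own representative. The *weight* of a representative is the number of points that it represents.

> **Landmarks**$(\rho)$
>
> For $j=0,\dots,L-1$ and each node of height $j+1$:
> 1. Mark the representatives passed on by its children as *free*.
> 2. Repeat $M$ times, or until none is free: pick a free $x$ that maximizes the free weight within distance $2\cdot5^j\rho$. Merge all free representatives within distance $4\cdot5^j\rho$ into $x$. They and $x$ are no longer free.
> 3. Pass on the picked representatives. Discard the free ones and the points that they represent.
>
> Return the representatives of the root.

**Lemma 3** *Landmarks$(\rho)$ returns at most $M$ points in time $O(M^3n^{1+1/L})$. At a correct scale and for $\rho\ge r/5^L$, each ball $B_i=\{p:d(p,c_i)\le\rho\}$ has at most $m/8$ points farther than $5^L\rho$ from the returned set.*

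**Proof:** There are $O(n/w)$ internal nodes, and each takes time $O(M(wM)^2)$.

By induction, a point that survives height $j$ is within $(5^j-1)\rho$ of its representative. It therefore suffices to count the discarded points of $B_i$. Consider a node of height $j+1$ that discards something and hence makes $M$ picks. Let $u$ be the number of its leaves outside $B_1\cup\dots\cup B_k$. The representatives of the points of one ball are pairwise within $2\cdot5^j\rho$.

The *group* of a pick $x$ consists of the points whose representatives are free and within $2\cdot5^j\rho$ of $x$ when $x$ is picked. The groups are disjoint. If a group meets a ball, then no point of that ball has a free representative afterwards. So at most $k$ groups meet a ball, and some group has at most $u/(M-k)$ points.

The points of $B_i$ discarded at this node had free representatives when that group was picked. By the greedy rule there are at most $u/(M-k)$ of them. Summing over the nodes and using Lemma 2, the ball loses at most $LKm/(M-k)=m/8$ points. □

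For each scale we compute $\Lambda=$ Landmarks$(r/5^L)$ and $\Lambda'=$ Landmarks$(8\Gamma/m^2)$, and we query all distances from $\Lambda\cup\Lambda'$ to $P$. A point is *near* if it is within $r$ of a member of $\Lambda$, and we then assign it to one such member. All other points are *far*. A scale with more than $2Km$ far points is rejected.

**Lemma 4** *A correct scale is not rejected. If $S_i$ fits it, then some $\lambda\in\Lambda'$ has $d(\lambda,c_i)\le R/4$, and all but $\epsilon|S_i|/2$ points of $S_i$ are within $R/4$ of $c_i$.*

**Proof:** By Lemmas 2 and 3 there are at most $Km+km/8\le 2Km$ far points.

Since $|S_i|\ge m/2$, inequality (1) bounds the average distance from $S_i$ to $c_i$ by $4\Gamma/m^2$. Markov's inequality gives the last assertion. It also gives at least $m/4$ points within $8\Gamma/m^2$ of $c_i$. By Lemma 3, one of these is within $5^L\cdot8\Gamma/m^2$ of some $\lambda\in\Lambda'$. Thus $d(\lambda,c_i)\le(5^L+1)\,8\Gamma/m^2\le R/4$. □

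### 3.2 The working set

Fix a scale that is not rejected, and let $N_0=(2K+M)m$. Let $b$ be the least power of two with $b\ge t$ and $b^L\ge N_0$, and let $\mathbb F$ be the field with $b$ elements. Its tables can be built in time $\widetilde O(b^2)$. The *working set* is $X=\mathbb F^L$. It has size $N=b^L\le\mathit{poly}\cdot n$, and $b\le \mathit{poly}\cdot n^{1/L}$.

We label the elements of $X$ by points of $P$. With $\kappa=\lfloor N/N_0\rfloor$, each far point labels a block of $\kappa$ elements, and each member of $\Lambda$ labels a block of $\kappa m$ elements. The blocks are disjoint, and the remaining elements get arbitrary labels. If $x,x'$ have labels $p,p'$, put
$$\delta(x,x')=\min\{d(p,p'),R\}/R .$$
This is a pseudometric on $X$ with values in $[0,1]$.

For functions on $X$ we write $\bar y$ for the average of $y$, $\langle y,z\rangle$ for the average of $yz$, and $\|y\|=\langle y,y\rangle^{1/2}$. A *weighting* is a function $y:X\to[0,1]$. For a nonzero weighting $y$, let $\mathbf E_y$ denote expectation under the distribution proportional to $y$. Let $D(y)$ be the expectation of $\delta$ for two independent samples from this distribution.

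For a far point $p$, let $y_p$ be the indicator of its block. For a near point $p$, let $y_p$ be $1/m$ times the indicator of the block of its landmark. In both cases $\bar y_p=\kappa/N\ge8\nu/m$. If $1\le|C|\le m$, then $y_C=\sum_{p\in C}y_p$ is a weighting, and
$$\bar y_C\ge8\nu|C|/m.\tag2$$

The labels on the support of $y_p$ are within $r$ of $p$. Moreover, for all $p,q,\lambda\in P$,
$$d(p,q)\le\min\{d(p,q),R\}+(d(p,\lambda)-R/2)_++(d(q,\lambda)-R/2)_+ .$$
Summing over $p,q\in C$ gives
$$\mathit{cost}(C)\le |C|^2\big(R\,D(y_C)+2r\big)+2|C|\sum_{p\in C}(d(p,\lambda)-R/2)_+ .\tag3$$
In the other direction,
$$R\,D(y_C)\le \mathit{cost}(C)/|C|^2+2r.\tag4$$

## 4 Virtual centers

Fix $t$ elements of $\mathbb F$, called *directions*. For a direction $a$ let $v_a=(1,a,\dots,a^{L-1})$. Any $L$ of these vectors form a basis of $X$. A *step* from $x$ goes to $x+sv_a$, for a uniform direction $a$ and a uniform $s\in\mathbb F$. This is a standard Cayley expander (cf. [1]). Random steps occur only in the analysis.

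We query $\delta$ on the $Nbt\le\mathit{poly}\cdot n^{1+1/L}$ possible steps. Define the symmetric operators
$$(W_au)(x)=\frac1b\sum_{s\in\mathbb F}\delta(x,x+sv_a)\,u(x+sv_a),\qquad W=\frac1t\sum_aW_a .$$
They map $[-1,1]^X$ into itself. The *visible distance* between nonzero weightings is
$$V(y,z)=\frac{\langle y,Wz\rangle}{\bar y\,\bar z}.$$

### 4.1 Properties of the visible distance

The characters of $X$ are indexed by $\xi\in\mathbb F^L$. Averaging along $v_a$ fixes the character $\xi$ if $\xi\cdot v_a=0$, and annihilates it otherwise. For $\xi\ne0$, the polynomial $a\mapsto\xi\cdot v_a$ has fewer than $L$ roots. So all nontrivial eigenvalues of a step lie in $[0,L/t]$. For a step from a uniform $x$ to $x'$ and all weightings $y,z$, it follows that
$$\big|\mathbf E[y(x)z(x')]-\bar y\bar z\big|\le L/t.\tag5$$

**Lemma 5** *Let $y,z$ be nonzero weightings and $g:X\to[0,1]$.*

*(a) If $\delta(x,x')\le g(x)+g(x')$ for all $x,x'$, then $\langle y,Wz\rangle\le\bar y\bar z\,(\mathbf E_yg+\mathbf E_zg)+\eta$.*

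*(b) If $|g(x)-g(x')|\le\delta(x,x')$ for all $x,x'$, then $|\mathbf E_yg-\mathbf E_zg|\le V(y,z)+\eta/(\bar y\bar z)$.*

**Proof:** Multiply the hypothesis by $y(x)z(x')$ and take the expectation over a step. Then apply (5) to the pairs $(yg,z)$ and $(y,zg)$. The total error is $2L/t\le\eta$. □

The next lemma bounds true distances by visible ones. It uses paths whose inner vertices lie in $z$.

**Lemma 6** *For all nonzero weightings $y,z$,*
$$D(y)\le2V(y,z)+(L-2)V(z,z)+\frac{\eta}{\bar y^2\bar z^{L-1}}.$$

**Proof:** Let $x_0,\dots,x_L$ be a walk of $L$ independent steps from a uniform start, with directions $\mathbf a=(a_1,\dots,a_L)$. Put
$$Z=\prod_{0<i<L}z(x_i),\qquad \Theta=\mathbf E\big[y(x_0)\,y(x_L)\,\delta(x_0,x_L)\,Z\big].$$

*Upper bound on $\Theta$.* Use $\delta(x_0,x_L)\le\sum_j\delta(x_{j-1},x_j)$. In the $j$-th term, consider a step other than the $j$-th. By the Markov property and (5), treating the parts of the walk before and after this step as independent changes the expectation by at most $L/t$. Do this for all such steps. The first and last terms then give $V(y,z)$ and the others give $V(z,z)$, each multiplied by $\bar y^2\bar z^{L-1}$. Hence
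$$\Theta\le\bar y^2\bar z^{L-1}\big(2V(y,z)+(L-2)V(z,z)\big)+L^3/t .$$
The same argument gives $\mathbf EZ\ge\bar z^{L-1}-L^2/t$.

*Lower bound on $\Theta$.* Condition on the directions being distinct. This changes the expectation of a $[0,1]$-valued variable by at most $L^2/t$. Given such an $\mathbf a$, the pair $(x_0,x_L)$ is uniform on $X^2$ and determines the walk, so $Z=\zeta_{\mathbf a}(x_0,x_L)$ for some function $\zeta_{\mathbf a}$. Let $\zeta$ be the average of these functions. Its mean is at least $\bar z^{L-1}-2L^2/t$.

Moving $x_0$ along $v_{a_1}$, or $x_L$ along $v_{a_L}$, does not change the inner vertices. So the Fourier coefficient $\widehat{\zeta_{\mathbf a}}(\xi,\xi')$ vanishes unless $\xi\cdot v_{a_1}=\xi'\cdot v_{a_L}=0$. For $(\xi,\xi')\neq0$, this condition holds for at most an $L/t$ fraction of the tuples $\mathbf a$. By Cauchy–Schwarz,
$$|\widehat\zeta(\xi,\xi')|^2\le \frac Lt\,\mathbf E_{\mathbf a}|\widehat{\zeta_{\mathbf a}}(\xi,\xi')|^2 .$$
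By Parseval's identity, $\zeta$ has variance at most $L/t$. Therefore
$$\Theta\ge\bar y^2\bar z^{L-1}D(y)-\sqrt{L/t}-3L^2/t.$$

The errors in the two bounds add up to at most $3L^3/\sqrt t\le\eta$. □

### 4.2 Finding a short list of virtual centers

Our goal is a list of weightings whose images under $W$ approximate the image of every weighting. We first find a few linear tests that control $Wu$.

Fix distinct directions $a_1,\dots,a_L$, and let $\Pi_j=W_{a_1}\cdots W_{a_j}$. A *$j$-flat* is a coset of the span of $v_{a_1},\dots,v_{a_j}$. For $x,x'$ in one $j$-flat $F$, there is a unique walk from $x$ to $x'$ with directions $a_1,\dots,a_j$. Let $e^j_x(x')\in[0,1]$ be the product of $\delta$ over its steps. Then
$$(\Pi_ju)(x)=\langle e_x^j,u\rangle_F,$$
where $\langle\cdot,\cdot\rangle_F$ averages over $F$. The table of $e^j_x$ can be computed in time $O(b^j)$.

**Claim 7** *Given a multiset of $2\ell$ elements of one $j$-flat, in time $O(\ell^2b^j)$ one can select $\ell$ of them with the following property. For all $j'\ge j$ and $u\in[-1,1]^X$, the average of $(\Pi_{j'}u)^2$ changes by at most $1/(2\sqrt\ell)$.*

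**Proof:** We may assume $j'=j$, because $\Pi_{j'}u=\Pi_ju'$ for some $u'\in[-1,1]^X$. Let the elements be $x_1,\dots,x_{2\ell}$, and put $G_i=e^j_{x_i}\otimes e^j_{x_i}$, a function on $F\times F$. Then $(\Pi_ju)(x_i)^2=\langle G_i,u\otimes u\rangle_{F\times F}$, and $u\otimes u$ has norm at most $1$.

Each difference $G_{2i-1}-G_{2i}$ has entries in $[-1,1]$, and so has norm at most $1$. Choose signs one at a time, so that each signed difference has a nonpositive inner product with the sum of the earlier ones. The final sum has norm at most $\sqrt\ell$. Select $x_{2i-1}$ if the $i$-th sign is positive, and $x_{2i}$ otherwise. The average of the $G_i$ changes by the final sum divided by $2\ell$.

The signs depend only on the numbers $\langle G_i,G_{i'}\rangle_{F\times F}=\langle e^j_{x_i},e^j_{x_{i'}}\rangle_F^2$, which gives the running time. □

**Lemma 8** *Let $\theta=\eta^{2L}/8$. In time $\mathit{poly}\cdot Nb\log^4N$ one can find at most $\mathit{poly}$ weightings, called* probes*, with the following property. If $u\in[-1,1]^X$ satisfies $|\langle e,u\rangle|\le\theta$ for all probes $e$, then $|\bar u|\le\eta$ and $\|Wu\|\le\eta$.*

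**Proof:** Let $\ell_0$ and $\ell$ be the least powers of two with $\ell_0\ge16/\theta^2$ and $\ell\ge\ell_0\log_2^2N$. We treat each tuple of distinct directions separately.

Since $b$ is a power of two, there is a complete binary tree with leaf set $X$ in which every flat is the leaf set of a node. Each leaf holds $\ell$ copies of itself. Each internal node unites the multisets of its children and halves the union by Claim 7, in the smallest flat that contains its leaves. Fewer than $N/b^{j-1}$ nodes use a $j$-flat, so the total time is $O(\ell^2Nb)$. At the root, continue halving until a multiset $I$ of size $\ell_0$ remains.

By induction over the tree, the averages of $(\Pi_Lu)^2$ over $X$ and over $I$ differ by at most
$$\frac{\log_2N}{2\sqrt\ell}+\sum_{i\ge0}\frac1{2\sqrt{2^i\ell_0}}\le\theta .$$

The probes are the constant $1$ and the functions $e^L_x$ with $x\in I$, for all tuples. If $u$ is as in the statement, then $|\bar u|\le\theta\le\eta$. For every tuple of distinct directions we also get $\|\Pi_Lu\|^2\le\theta^2+\theta\le\eta^{2L}/4$. The operator $W^L$ is the average of $W_{a_1}\cdots W_{a_L}$ over all tuples, and at most an $L^2/t$ fraction of these repeat a direction. Hence $\|W^Lu\|\le\eta^L/2+L^2/t\le\eta^L$.

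Finally, $W$ is symmetric and $\|u\|\le1$, so Hölder's inequality in an eigenbasis gives $\|Wu\|^L\le\|W^Lu\|$. □

The list now follows from the standard greedy proof of the approximate Carathéodory theorem.

**Lemma 9** *In time $2^{\mathit{poly}}Nb\log^4N$ one can compute a list $\mathcal Z$ of $2^{\mathit{poly}}$ weightings, together with their images under $W$, with the following property. For every weighting $z^*$, some $z\in\mathcal Z$ has $|\bar z-\bar z^*|\le\eta$ and $\|W(z-z^*)\|\le\eta$.*

**Proof:** Let $e_1,\dots,e_J$ be the probes and $T=\lceil2J/\theta^2\rceil$. For an integer vector $\alpha\in[-T,T]^J$, let $\chi_\alpha$ be the indicator of $\{x:\sum_i\alpha_ie_i(x)>0\}$. The list consists of all averages of $T$ such indicators.

Given $z^*$, we choose $z_1,\dots,z_T$ in turn. Let $\phi_j\in[-1,1]^J$ have the coordinates $\langle e_i,z^*-z_j\rangle$, and let $\Phi_j=\phi_1+\dots+\phi_j$, with $\Phi_0=0$. Round $\Phi_j$ to a nearest integer vector $\alpha$ and take $z_{j+1}=\chi_\alpha$.

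The function $(\sum_i\alpha_ie_i)(z^*-\chi_\alpha)$ is nowhere positive, so $\alpha\cdot\phi_{j+1}\le0$ and $\Phi_j\cdot\phi_{j+1}\le J/2$. Hence $|\Phi_{j+1}|^2\le|\Phi_j|^2+2J$ in the Euclidean norm. For the average $z$ of $z_1,\dots,z_T$ we get $|\langle e_i,z^*-z\rangle|\le\sqrt{2JT}/T\le\theta$ for all $i$. Now apply Lemma 8. □

The *virtual centers* of the scale are the members $z\in\mathcal Z$ with $\bar z\ge\nu$.

## 5 Deterministic constant-factor approximations for small k

We now turn virtual centers into prices for the points. The price of any cluster will bound its cost, and every optimal cluster will have a low price.

### 5.1 Prices for a fixed virtual center

**Definition 10 (Prices)** *A scale that is not rejected, one of its virtual centers $z$, and a point $\lambda\in\Lambda'$ define two nonnegative* price functions *on $P$:*
$$\begin{aligned}\text{type I:}\quad f(p)&=2R\,V(y_p,z)+(L-2)R\,V(z,z)+2\,(d(p,\lambda)-R/2)_+,\\ \text{type II:}\quad f(p)&=6R\,V(y_p,z)+2\,(d(p,\lambda)-R/2)_+ .\end{aligned}$$
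*We write $f(C)=\sum_{p\in C}f(p)$.*

All $y_p$ have the same average, so $\sum_{p\in C}V(y_p,z)=|C|\,V(y_C,z)$. Recall also that $rm^2=\epsilon\Gamma/k$. The next lemma holds whether or not the scale is correct.

**Lemma 11** *Let $|C|\le m$. If $f$ has type I, then*
$$\mathit{cost}(C)\le m f(C)+5\epsilon\Gamma/k .$$
*If $f$ has type II, then*
$$\mathit{cost}(C)\le m f(C)+5\epsilon\Gamma/k+k\sum_{i}\mathit{cost}(C\cap S_i).$$

**Proof:** Assume $C\ne\emptyset$ and let $y=y_C$. By (2), $|C|/\bar y\le m/\nu$.

For type I, insert Lemma 6 into (3). The error term of that lemma contributes at most $Rm^2\eta/\nu^{L+1}\le rm^2$. This gives $\mathit{cost}(C)\le|C|f(C)+3rm^2$.

For type II, let $i$ range over the nonempty sets $Q_i=C\cap S_i$. Put $q_i=|Q_i|/|C|$ and $y_i=y_{Q_i}$, so that $\bar y_i=q_i\bar y$. Define
$$U=V(y,z)+\frac{\eta}{\bar y\nu},\qquad U_i=V(y_i,z)+\frac{\eta}{\bar y_i\nu}.$$
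Each function $g=\delta(\cdot,x)$ satisfies the hypothesis of Lemma 5(b). Comparing both $y$ and $y_i$ with $z$ gives $|\mathbf E_yg-\mathbf E_{y_i}g|\le U+U_i$. Apply this to the two arguments of $\delta$ in turn:
$$D(y)\le D(y_i)+2U+2U_i.\tag6$$

We average (6) with weights $\omega_i$ that sum to $1$ and are proportional to $(q_i-\frac1{2k})_+$. The latter numbers sum to at least $1/2$, and $kq^2-2q+1/k=k(q-1/k)^2\ge0$. Therefore
$$\omega_i\le(2q_i-1/k)_+\le\min\{2q_i,\;kq_i^2\}.$$
Since $\sum_iq_iU_i\le V(y,z)+k\eta/(\bar y\nu)$, the bound $\omega_i\le2q_i$ yields
$$D(y)\le\sum_i\omega_iD(y_i)+6V(y,z)+\frac{6k\eta}{\bar y\nu}.$$

Multiply by $R|C|^2$. By (4) and $\omega_i\le kq_i^2$, the first term becomes at most $k\sum_i\mathit{cost}(Q_i)+2rm^2$. The last term becomes at most $6k\eta Rm^2/\nu^2\le rm^2$. Inequality (3) completes the proof. □

**Lemma 12** *Let $\beta=2L$ for type I and $\beta=12$ for type II. If an optimal cluster $S$ fits a correct scale, then this scale has a price function $f$ of the given type with*
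$$mf(S)\le(1+\epsilon)(\beta+\epsilon)\,\mathit{cost}(S)+2\beta\epsilon\Gamma/k .$$

**Proof:** Let $c$ be the center of $S$ from (1), and let $\Delta=\sum_{p\in S}d(p,c)$. Let $S'=\{p\in S:d(p,c)\le R/4\}$, and let $\mu$ be the average distance from $S'$ to $c$. The set $S'$ consists of the points of $S$ closest to $c$, so $|S|\mu\le\Delta$. By Lemma 4, $|S'|\ge(1-\epsilon/2)|S|\ge m/4$.

Take $\lambda$ from Lemma 4. Then $(d(p,\lambda)-R/2)_+$ is zero on $S'$ and at most $d(p,c)$ elsewhere. So
$$\sum_{p\in S}(d(p,\lambda)-R/2)_+\le\Delta-(1-\epsilon/2)|S|\mu.\tag7$$

Let $z^*=y_{S'}$, and take $z$ from Lemma 9. By (2), $\bar y_S\ge\bar z^*\ge2\nu$. Hence $\bar z\ge\nu$, and $z$ is a virtual center.

For $x\in X$ with label $p$, let $g(x)=\min\{d(p,c),R\}/R$. This function satisfies the hypothesis of Lemma 5(a). Put $g_1=\mathbf E_{y_S}g$ and $g_2=\mathbf E_{z^*}g$. Then $g_1,g_2\le1$, $Rg_1\le\Delta/|S|+r$, and $Rg_2\le\mu+r$. Lemmas 9 and 5(a) and the symmetry of $W$ give
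$$\begin{aligned}\langle y_S,Wz\rangle&\le\langle y_S,Wz^*\rangle+\eta\le\bar y_S\bar z^*(g_1+g_2)+2\eta\le\bar y_S\bar z\,(g_1+g_2)+4\eta,\\ \langle z,Wz\rangle&\le\langle z^*,Wz^*\rangle+2\eta\le2(\bar z^*)^2g_2+3\eta\le2\bar z^2g_2+7\eta .\end{aligned}$$
As $7\eta/\nu^2\le r/R$, we obtain
$$R\,V(y_S,z)\le\Delta/|S|+\mu+3r,\qquad R\,V(z,z)\le2\mu+3r .$$
Together with (7), this gives
$$\begin{aligned}\text{type I:}\quad f(S)&\le4\Delta+(2L-4+\epsilon)|S|\mu+3Lr|S|,\\ \text{type II:}\quad f(S)&\le8\Delta+(4+\epsilon)|S|\mu+18r|S| .\end{aligned}$$
In both cases $f(S)\le(\beta+\epsilon)\Delta+2\beta rm$. Multiply by $m$, and use $m\le(1+\epsilon)|S|$ and (1). □

### 5.2 The approximation algorithms

The two algorithms differ only in the type of prices that they use.

> **Cluster**(type)
> 1. For each scale that is not rejected, compute all price functions of the given type.
> 2. For each $\Gamma$, enumerate all $m_1,\dots,m_k$ with $\sum_im_i\ge n$, and all price functions $f_1,\dots,f_k$ with $f_i$ belonging to the scale $(\Gamma,m_i)$.
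> 3. For each such choice, find a partition $C_1,\dots,C_k$ of $P$ with $|C_i|\le m_i$ that minimizes the *score* $\sum_im_if_i(C_i)+5\epsilon\Gamma$.
> 4. Return a partition of least score, together with its score $\Psi$.

Step 3 is a minimum-cost assignment problem with $k$ capacities. It can be solved in time $O(k^3n\log n)$ by inserting the points one at a time along shortest augmenting paths. For this, one keeps a heap of transfer costs for each ordered pair of clusters and runs Bellman–Ford on $k$ nodes.

**Theorem 13** *For every constant integer $L\ge2$ and every $0<\epsilon\le1$, a deterministic algorithm computes a partition $C_1,\dots,C_k$ and a number $\Psi$ with*
$$\sum_i\mathit{cost}(C_i)\le\Psi\le(2L+\epsilon)\,\mathit{Opt}.$$
*It makes $\mathrm{poly}(k/\epsilon)\,n^{1+1/L}\log^2n$ distance queries and runs in time $2^{\mathrm{poly}(k/\epsilon)}n^{1+1/L}\log^6n$.*

**Proof:** We first bound $\Psi$ for either type. Take a correct $\Gamma$, sizes $m_i$ such that $S_i$ fits $(\Gamma,m_i)$, and the functions $f_i$ from Lemma 12. The optimal partition is feasible in step 3, so
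$$\Psi\le(1+\epsilon)(\beta+\epsilon)\,\mathit{Opt}+(2\beta+5)\epsilon\Gamma\le\big(\beta+(5\beta+12)\epsilon\big)\mathit{Opt}.\tag8$$
For type I, Lemma 11 shows that the returned partition costs at most $\Psi$. Running the algorithm with $\epsilon/(5\beta+12)$ in place of $\epsilon$ gives the stated ratio.

Each of the $O(\epsilon^{-1}\log^2n)$ scales needs $\mathit{poly}\cdot n^{1+1/L}$ queries and, by Lemmas 3 and 9, time $2^{\mathit{poly}}n^{1+1/L}\log^4n$. Steps 2–4 make no queries. For each $\Gamma$ they solve $2^{\mathit{poly}}(\ln n)^k$ assignment problems, and $(\ln n)^k\le(kL)^kn^{1/L}$. □

**Theorem 14** *For every constant integer $L\ge2$, a deterministic algorithm computes a $(k+12+\epsilon)$-approximate min-sum $k$-clustering within the query and time bounds of Theorem 13.*

**Proof:** Use type II. The sets $C_j\cap S_i$ refine the optimal partition, so $\sum_{i,j}\mathit{cost}(C_j\cap S_i)\le\mathit{Opt}$. By Lemma 11 the returned partition costs at most $\Psi+k\,\mathit{Opt}$. Now apply (8) with $\beta=12$ and rescale $\epsilon$. □

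The ratio in Theorem 14 does not depend on $L$. For fixed $k$ and $\epsilon$, the hidden factor in its running time is a computable function of $L$, so we may let $L$ grow sufficiently slowly with $n$. Together with the case $L=2$ of Theorem 13, this gives the following.

**Corollary 15** *For constant $k$ and $\epsilon$, min-sum $k$-clustering has a deterministic $(4+\epsilon)$-approximation in time $\widetilde O(n^{3/2})$, and a deterministic $(k+12+\epsilon)$-approximation in time $n^{1+o(1)}$. For some absolute constant $c>0$, the first algorithm runs in time $o(n^2)$ for all $k\le(\log n)^c$.* □

## 6 Lower bounds for deterministic algorithms

The bounds in this section count only queries. They hold for adaptive algorithms with unlimited computing time.

### 6.1 Subquadratically many queries

As in the lower bounds of [5, 12], we shorten some unqueried distances to $1/2$ after the algorithm has stopped. Here the shortened pairs form a clustering that the algorithm has missed.

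**Theorem 16** *For every $\epsilon>0$ and every sufficiently large constant $k$, no deterministic algorithm with $o(n^2)$ queries is a $(4-\epsilon)$-approximation for min-sum $k$-clustering.*

**Proof:** Let $h$ be a large integer and $k=h^{h-1}$. Larger values of $k$ are handled by adding very distant points, each of which needs its own cluster.

Divide $n=sh^h$ points into *cells* of size $s$, indexed by $\{1,\dots,h\}^h$. Answer a query with $1$ if the two cells differ in at most one coordinate, and with $3/2$ otherwise. These answers form a metric. Let the algorithm stop after $Q=o(n^2)$ queries and return $C_1,\dots,C_k$.

For a coordinate $j$, a *$j$-line* is a union of $h$ cells that agree outside $j$. There are $k$ such lines. Form a graph in which each queried pair is an edge whose length is its answer. Add an edge of length $1/2$ for every unqueried pair in different cells of one $j$-line. Let $d_j$ be the minimum of $2$ and the shortest-path distance.

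The metric $d_j$ agrees with all answers. Indeed, any other path between a queried pair has at least two edges, and so has length at least $1$. If the answer was $3/2$, the two points lie on different $j$-lines. Such a path then uses a queried edge and has length at least $3/2$.

Under $d_j$, the partition into $j$-lines costs at most
$$\frac{n^2}{2k}+2(ns+2Q)=\Big(1+\frac4h\Big)\frac{n^2}{2k}+4Q .$$

Now consider an unqueried pair at distance below $2$. It is joined by edges of length $1/2$ only, or by one such edge and one edge of length $1$. So either the pair lies in one cell, or its cells differ in at most two coordinates, one of which is $j$. For a given pair, the second case occurs for at most two values of $j$.

The output has $\sum_i|C_i|^2\ge n^2/k=nsh$ ordered pairs inside clusters, and at most a $1/h$ fraction of them lie in one cell. Hence for some $j$ its cost under $d_j$ is at least $2(1-3/h)n^2/k-4Q$. The ratio is therefore at least $4(h-3)/(h+4)-o(1)$. □

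### 6.2 Almost linearly many queries

We use an adversary of a known kind [6, 9, 12], and include the short proof.

**Lemma 17** *Fix an integer $h\ge1$. Any adaptive sequence of $o(s^{1+1/h})$ queries on $s$ points can be answered consistently with two metrics $d^-,d^+$ of diameter at most $h$, such that all but $o(s^2)$ pairs have $d^-=1$ and $d^+=h$.*

**Proof:** Maintain a graph $H$ on the points, initially without edges. A vertex is *open* if its degree is below $\lceil s^{1/h}\rceil$. Let $H^*$ be $H$ together with a clique on the open vertices. Answer a query by the minimum of $h$ and the distance in $H^*$. If the answer is below $h$, add a shortest path to $H$.

A shortest path in $H^*$ has at most two open vertices. So each query adds at most one edge to $H$, and that edge joins open vertices. In particular, degrees never exceed $\lceil s^{1/h}\rceil$, and $H^*$ only loses edges. Hence the distances in $H^*$ and in $H$, truncated at $h$, agree with all earlier answers at all times. Let $d^-$ and $d^+$ be their final values.

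Only $o(s)$ vertices cease to be open. Each vertex has $O(s^{(h-1)/h})=o(s)$ vertices within distance $h-1$ in $H$. These two facts give the claim. □

**Theorem 18** *For every $k\ge2$ and $\epsilon>0$ there is an $h$ such that no deterministic algorithm with $o(n^{1+1/h})$ queries is a $(k-\epsilon)$-approximation for min-sum $k$-clustering.*

**Proof:** Fix a small rational $0<\tau<1/k$ and an integer $h>2k^3/\tau^2$. The instance consists of a group $G$ of $s$ points and $k-1$ groups of $\tau s$ points. Distances between groups are $h$, and distances inside the small groups are $1$. Queries inside $G$ are answered by Lemma 17. Suppose that the algorithm has ratio at most $k$.

With $d^-$ on $G$, the partition into groups costs at most $2s^2$ for large $s$. So the output costs at most $2ks^2$. For each group, choose an output cluster that contains at least a $1/k$ fraction of it. These $k$ clusters are distinct, because a shared one would cost at least $h(\tau s/k)^2>2ks^2$. A point of $G$ outside the cluster chosen for $G$ therefore contributes at least $h\tau s/k$, and there are at most $2k^2s/(h\tau)\le\tau s$ such points.

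With $d^+$ on $G$, the algorithm returns the same partition, which now costs at least $h(1-\tau)^2s^2-o(s^2)$. The diameter is $h$, so a partition into parts of nearly equal size costs at most $hn^2/k\le h(1+k\tau)^2s^2/k$. The ratio is at least $k(1-\tau)^2/(1+k\tau)^2-o(1)$, which exceeds $k-\epsilon$ for small $\tau$. □

### 6.3 Algorithms that estimate the cost

Eskenazis, Mendel and Naor [12, Theorem 1.3] prove the following for every fixed integer $L\ge1$. If a deterministic algorithm makes $o(n^{1+1/L})$ queries and always outputs a number between the average distance and $\alpha$ times the average distance, then $\alpha\ge2L+2$.

**Corollary 19** *Fix $k$ and $L\ge1$. A deterministic algorithm that makes $o(n^{1+1/L})$ queries and always outputs a number in $[\mathit{Opt},\alpha\,\mathit{Opt}]$ has $\alpha\ge2L+2$.*

**Proof:** Given $P$, query all distances from one point to obtain an upper bound $B$ on the diameter. Add $k-1$ points at distance $n^2B$ from all others. The optimum of the new instance is $\mathit{cost}(P)$, which is $n^2$ times the average distance in $P$. □

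So for every constant $k$ and $L\ge2$, Theorem 13 is optimal in both parameters among algorithms that estimate the cost. The ratio $2L+\epsilon$ is impossible with $o(n^{1+1/L})$ queries, and any ratio below $2L$ is impossible with $o(n^{1+1/(L-1)})$ queries.
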